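# Continuity and switching of sparse boundary controls for a semilinear parabolic equation without Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sparse optimal boundary controls for a semilinear heat equation when the objective functional has no Tikhonov term. The controls are functions of time acting on finitely many zones of a $C^2$ boundary, in any space dimension, and the data are smooth in time. Box constraints, or a mixed control-state constraint with positive upper bound, are imposed. Such controls are commonly expected to be bang-off-bang. We show that, at an interior time where a switching function meets its threshold, the behavior is decided by the sign of one explicit quantity, provided it is not zero. If it is negative, the control has an isolated jump. If it is positive, the control is Hölder continuous with every exponent below $1/2$. The optimal exponent $1/2$ is attained if the sign is positive for all zones that are at their threshold. For a model problem of heating with nonlinear radiation, the bang-off-bang principle therefore fails in every dimension. For controls that also depend on the space variable, we prove a weaker result that excludes jumps in time under a positivity condition.

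**Keywords:** semilinear parabolic equation, sparse boundary control, mixed control-state constraints, bang-bang principle, singular arcs, regularity of optimal controls

## 1. Introduction

This paper asks whether an optimal sparse boundary control switches when it is not regularized. A heating problem shows what is at stake.

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded domain with $C^2$ boundary $\Gamma$ and surface measure $\sigma$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. We look for a function $u=u(t)$ that solves

$$\min\ \frac12\int_Q|y-y_Q|^2\,dxdt+\kappa\int_\Sigma|u|\,d\sigma dt\tag{1.1}$$

subject to

$$\partial_ty-\Delta y=0\ \text{ in }Q,\qquad \partial_ny+y^3=u\ \text{ in }\Sigma,\qquad y(\cdot,0)=0,\tag{1.2}$$

$$u_a\le u(t)\le u_d+\frac1{\sigma(\Gamma)}\int_\Gamma y(x,t)\,d\sigma ,\tag{1.3}$$

where $u_a<0<u_d$. One may think of $u$ as the setting of a furnace and of $\kappa$ as the price of energy. The upper bound in (1.3) limits the speed of heating.

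This is the introductory example of Casas and Tröltzsch (2019), with a spatially uniform control and without their Tikhonov term. They proved a minimum principle with a bounded multiplier and deduced sparsity; see also Casas and Tröltzsch (2021). With a Tikhonov term, the control is a Lipschitz function of the state and the adjoint state. Without it, the minimum principle leaves the control undetermined wherever the switching function equals $\pm\kappa$. One then expects a *bang-off-bang* control, which almost everywhere is zero or equals one of its bounds.

The expectation has a long history. Bang-bang principles for $\kappa=0$ were obtained by Glashoff and Weck (1976) for linear equations, by Sachs (1978) and Schmidt (1989) for nonlinear boundary conditions, and by Tröltzsch (1979) for mixed constraints. For $\kappa>0$, the closest result is due to Tröltzsch and Wachsmuth (2018). They treat the linear one-dimensional heat equation with terminal observation. If the target is not attained, the optimal control is bang-off-bang, and its switching points can accumulate only at $T$. An example of such an accumulation for a bang-bang control is given by Christof (2025).

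The proof of Tröltzsch and Wachsmuth uses the analyticity of the adjoint state in time, which is lost for nonlinear equations. In the semilinear theory, the switching structure is therefore usually imposed as a hypothesis on the adjoint state, as in Casas, Wachsmuth and Wachsmuth (2017) or Pörner and Wachsmuth (2018).

Our main result, Theorem 4.2, determines this structure for controls acting on finitely many boundary zones. Let $b$ be the boundary nonlinearity, $\psi$ the adjoint state, and $\nu_\Sigma\ge0$ the weight of a possible boundary observation. Let $\lambda_i(t)$ be the mean of $\nu_\Sigma-\psi\,b_{yy}$ over the $i$-th zone. Suppose that the data are smooth in time and that the upper bound on the control stays positive. At a time in $(0,T)$ where the $i$-th switching function equals $\pm\kappa$, we prove the following.

- If $\lambda_i<0$, the $i$-th component of a locally optimal control has an isolated jump.
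- If $\lambda_i>0$, it is Hölder continuous. It can then pass from one level to another only through intermediate values.

For $N=1$, this covers the control class of Casas and Tröltzsch (2019). If there $\kappa>0$, $\nu_\Sigma=0$ and $b_{yy}>0$ along the optimal state, then heating is continuous, while cooling is switched on and off.

For (1.1)–(1.3), let $u_d>|u_a|^{1/3}$ and let $y_Q$ be a sufficiently large constant. We show that no local solution is bang-off-bang for any $\kappa\in(0,y_QT)$. The reason is visible in the heat balance. For $u\ge0$,

$$\kappa\int_\Sigma|u|\,d\sigma dt=\kappa\int_\Omega y(T)\,dx+\kappa\int_\Sigma y^3\,d\sigma dt ,$$

so the term that promotes sparsity contains a strictly convex function of the boundary temperature.

Nothing is claimed at times where $\lambda_i=0$, or at $t=0$ and $t=T$. For controls $u(x,t)$ in dimension $N\ge2$, we obtain only the weaker Theorem 5.1, together with a counterexample to the bang-off-bang principle in balls.

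The proof shows that, up to smoother terms, the switching function is $\lambda_i$ times the logarithmic potential of the control. For $\lambda_i>0$, this is a perturbed form of the constrained equilibrium problem of Dragnev and Saff (1997) and of the planar two-phase thin obstacle problem. For the latter problem with constant coefficients, Allen, Lindgren and Petrosyan (2015) proved by monotonicity formulas that the two phases are separated. Our coefficient and remainder depend on the unknown control and are only Hölder regular, and we argue differently. We use a combination of exponentials of a Cauchy transform that is known from discrete log-gases; see Borodin, Gorin and Guionnet (2017). For $\lambda_i<0$, the exclusion of singular arcs by second variations is related to the method of Mazari, Nadin and Privat (2022). Here it also shows that the switching points are isolated.

## 2. The state equation and kernel estimates

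We consider the state equation

$$\begin{aligned}\partial_ty-\Delta y+d(x,t,y)&=0&&\text{in }Q,\\ \partial_ny+b(x,t,y)&=u&&\text{in }\Sigma,\\ y(\cdot,0)&=y_0&&\text{in }\Omega.\end{aligned}\tag{2.1}$$

We write $v^\pm=\max\{\pm v,0\}$. The letters $c$ and $C$ denote generic positive constants.

**Assumption 1**

- *$\Omega$ is a bounded domain of class $C^2$, and $y_0\in C(\bar\Omega)$. If $N=1$, then $\sigma$ is the counting measure.*
- *The functions $d$ and $b$, and their derivatives with respect to $(t,y)$ up to order three, are continuous on $\bar Q\times\mathbb R$ and $\bar\Sigma\times\mathbb R$, respectively. The derivatives $d_y$ and $b_y$ are bounded from below.*
- *The zones $\Gamma_1,\dots,\Gamma_m\subset\Gamma$ are disjoint measurable sets of positive measure. With $\delta_i(x)=\operatorname{dist}(x,\Gamma_i)+\operatorname{dist}(x,\Gamma\setminus\Gamma_i)$ and $\operatorname{dist}(x,\emptyset)=\infty$, they satisfy*
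$$\sigma(\{x\in\Gamma:\delta_i(x)<r\})\le Cr\qquad\forall r>0 .\tag{2.2}$$

Condition (2.2) holds for components of $\Gamma$ and for zones with Lipschitz relative boundary. The zones need not cover $\Gamma$. We denote the characteristic function of $\Gamma_i$ by $\chi_i$ and the mean over $\Gamma_i$ by $\langle\cdot\rangle_i$.

For $u\in L^\infty(\Sigma)$, equation (2.1) has a unique solution $y_u\in W(0,T)\cap L^\infty(Q)$; see Casas and Tröltzsch (2019), Theorem 2.1.

Let $K(x,\xi,t)$ be the Neumann heat kernel of $\Omega$. It is nonnegative, symmetric in $(x,\xi)$, continuous up to the boundary, and has integral one over $\Omega$. For every $j\ge0$,

$$|\partial_t^jK(x,\xi,t)|\le C_j\,t^{-N/2-j}e^{-c_j|x-\xi|^2/t},\qquad x,\xi\in\bar\Omega,\ 0<t\le T;\tag{2.3}$$

see Davies (1989), Chapter 3, and Ouhabaz (2005), Chapter 6. Integration against $K$ over $\Omega$ and over $\Gamma$ defines operators $K_\Omega(t):L^\infty(\Omega)\to C(\bar\Omega)$ and $K_\Gamma(t):L^\infty(\Gamma)\to C(\bar\Omega)$. We use the forward and backward convolutions

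$$(k*f)(t)=\int_0^tk(t-s)f(s)\,ds,\qquad(k\star f)(t)=\int_t^Tk(s-t)f(s)\,ds .$$

For bounded functions, (2.1) is equivalent to

$$y_u=K_\Omega(\cdot)y_0-K_\Omega*d(\cdot,y_u)+K_\Gamma*(u-b(\cdot,y_u)).\tag{2.4}$$

In particular, $y_u\in C(\bar Q)$.

The forward and backward convolutions with $(\pi t)^{-1/2}$ are denoted by $A$ and $A^*$. They are half-integrals, that is, $(A^2v)(t)=\int_0^tv\,ds$. An elementary integration gives

$$(A^*Av)(t)=\frac1\pi\int_0^T\log\frac{(\sqrt{T-t}+\sqrt{T-s})^2}{|t-s|}\;v(s)\,ds.\tag{2.5}$$

We say that a $C^2$ function $k$ on $(0,T]$, with values in a Banach space, has *order* $q\in(0,1]$ if

$$\|k^{(j)}(t)\|\le Ct^{q-1-j},\qquad j=0,1,2.$$

It then has every smaller order as well. By (2.3), $K_\Omega$ has order $1$ and $K_\Gamma$ has order $1/2$.

**Lemma 1** *As a function with values in $L^1(\Gamma)$, the kernel*

$$k_i(t):=(K_\Gamma(t)\chi_i)_{|\Gamma}-(\pi t)^{-1/2}\chi_i$$

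*has every order $q<1$.*

**Proof** For $x\in\Gamma$, we have

$$(K_\Gamma(t)\chi_i-\chi_i\,K_\Gamma(t)1)(x)=\int_\Gamma K(x,\xi,t)(\chi_i(\xi)-\chi_i(x))\,d\sigma(\xi).$$

The integrand vanishes if $|x-\xi|<\delta_i(x)$. By (2.3), the $j$-th time derivative of this expression is bounded by $Ct^{-1/2-j}e^{-c\delta_i(x)^2/t}$. By (2.2), its $L^1(\Gamma)$-norm is at most $Ct^{-j}$. It remains to treat $(K_\Gamma(t)1)_{|\Gamma}-(\pi t)^{-1/2}$.

The function $Z=K_\Gamma*1$ solves the heat equation with $\partial_nZ=1$ and $Z(0)=0$. Its counterpart on the half-line is

$$Z^0(r,t)=\int_0^t(\pi s)^{-1/2}e^{-r^2/(4s)}\,ds,\qquad |\partial_rZ^0|\le1 .$$

Insert $r=\operatorname{dist}(x,\Gamma)$, which is of class $C^2$ near $\Gamma$, and multiply by a cut-off function that equals one near $\Gamma$. The resulting function has the same initial and Neumann data as $Z$, and $\partial_t-\Delta$ applied to it is bounded. Hence it differs from $Z$ by at most $Ct$.

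For fixed $x\in\Gamma$, the function $E(t)=Z(x,t)-2\sqrt{t/\pi}$ therefore satisfies $|E(t)|\le Ct$. Moreover, (2.3) gives $|E^{(n)}(t)|\le C_nt^{1/2-n}$ for all $n\ge1$. On $[t/2,t]$ we use the interpolation inequality

$$\sup|E^{(j)}|\le C\big(h^{-j}\sup|E|+h^{n-j}\sup|E^{(n)}|\big),\qquad j<n,\quad 0<h\le t/2,$$

with $h=\frac t2(t/T)^{1/(2n)}$. This yields $|E^{(j)}(t)|\le Ct^{1-j-3/(2n)}$ for $j=1,2,3$, uniformly in $x$. Since $E'$ is the function to be estimated and $n$ is arbitrary, the proof is complete. □

We measure time regularity in pointwise Hölder classes, as in Calderón and Zygmund (1961). Let $I\subset(0,T)$ be an open interval, $X$ a Banach space, and $0\le r<2$. We write $f\in\mathcal T^r(X)$ on $I$ if, for each $t_0\in I$, there are $f_0,f_1\in X$ and a constant $M$ such that

$$\|f_0\|+\|f_1\|\le M,\qquad\|f(t)-f_0-(t-t_0)f_1\|\le M|t-t_0|^r\quad\text{for a.a. }t\in(0,T),$$

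where $M$ stays bounded as $t_0$ ranges over compact subsets of $I$. **The function $f$ may itself depend on $t_0$.**

For $r\le1$ one can take $f_1=0$, so these classes are preserved by Lipschitz superposition. If $r>1$ and $f$ is continuous and independent of $t_0$, then exchanging $t$ and $t_0$ shows that $f\in C^{1,r-1}_{\rm loc}(I)$.

**Lemma 2** *Let $k$, with values in $\mathcal L(X,Y)$, have order $q$, and let $f\in\mathcal T^r(X)$. If $r+q<2$ and $r+q\ne1$, then $k*f$ and $k\star f$ belong to $\mathcal T^{r+q}(Y)$.*

**Proof** By time reversal, it suffices to consider $k*f$. The convolution of $k$ with an affine function is bounded and of class $C^2$ in $(0,T)$. We may therefore assume $f_0=f_1=0$.

Extend $k$ by zero to negative arguments. Let $n\in\{0,1\}$ be the integer part of $r+q$, and put $h=t-t_0$. The integrals $\int_0^Tk^{(j)}(t_0-s)f(s)\,ds$, $j\le n$, converge absolutely, and we take them as the coefficients for $k*f$. The remainder is

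$$\int_0^T\Big[k(t-s)-\sum_{j\le n}h^jk^{(j)}(t_0-s)\Big]f(s)\,ds .$$

On the set $|s-t_0|\le2|h|$, each term separately contributes at most $CM|h|^{r+q}$. On its complement, $t-s$ and $t_0-s$ have the same sign. There Taylor's formula bounds the integrand by $CM|h|^{n+1}|s-t_0|^{r+q-n-2}$. Since $r+q<n+1$, this part also contributes at most $CM|h|^{r+q}$. □

## 3. Optimal control problem and necessary optimality conditions

Two classes of controls are considered. Each has the form

$$U=\{u\in L^\infty(\Sigma):\Pi u=u\},$$

where $\Pi$ is an orthogonal projection in $L^2(\Gamma)$. For *zone controls*, $\Pi v=\sum_i\langle v\rangle_i\chi_i$, so that $u=\sum_iu_i(t)\chi_i$. For *space-dependent controls*, $\Pi$ is the identity. If $N=1$ and the zones are the two endpoints, the classes coincide.

The optimal control problem is to minimize

$$J(u)=\frac{\nu_Q}2\|y_u-y_Q\|^2_{L^2(Q)}+\frac{\nu_\Sigma}2\|y_u-y_\Sigma\|^2_{L^2(\Sigma)}+\frac{\nu_T}2\|y_u(T)-y_T\|^2_{L^2(\Omega)}+\kappa\|u\|_{L^1(\Sigma)}\tag{3.1}$$

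over all $u\in U$ with

$$u_a\le u\le u_d+\rho\,\Pi y_u\quad\text{a.e. in }\Sigma.\tag{3.2}$$

The value $\rho=0$ gives box constraints, and $\rho=1$ gives the mixed constraint of the introduction.

**Assumption 2** *The numbers $\nu_Q,\nu_\Sigma,\nu_T,\kappa,\rho$ are nonnegative, and $u_a<0<u_d$. Moreover, $y_Q\in C^1([0,T];C(\bar\Omega))$, $y_\Sigma\in C^2([0,T];C(\Gamma))$, and $y_T\in C(\bar\Omega)$.*

Local optimality refers to the norm of $L^{p_0}(\Sigma)$ for an arbitrary fixed $p_0\in[1,\infty)$. Let $\bar u$ be a locally optimal control with state $\bar y$.

**Assumption 3** *There is $\delta>0$ such that $B:=u_d+\rho\,\Pi\bar y\ge\delta$ on $\Sigma$.*

This is automatic if $\rho=0$ or $\bar y\ge0$. Assumptions 1–3 are in force from now on.

The adjoint state $\psi$ is defined by

$$-\partial_t\psi-\Delta\psi=f\ \text{ in }Q,\qquad\partial_n\psi=g\ \text{ in }\Sigma,\qquad\psi(T)=\nu_T(\bar y(T)-y_T),\tag{3.3}$$

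where

$$\begin{aligned}f&=\nu_Q(\bar y-y_Q)-d_y(\cdot,\bar y)\,\psi,\\ g&=\nu_\Sigma(\bar y-y_\Sigma)-b_y(\cdot,\bar y)\,\psi-\rho\mu,\qquad \mu=-\frac{\bar u^+}{B}\,(\Pi\psi+\kappa).\end{aligned}$$

Equivalently,

$$\psi=K_\Omega(T-\cdot)\psi(T)+K_\Omega\star f+K_\Gamma\star g.\tag{3.4}$$

This linear, weakly singular Volterra equation has a unique solution $\psi\in C(\bar Q)$, which belongs to $W(0,T)$. We set

$$p=\Pi\psi,\qquad\Lambda=\nu_\Sigma-\psi\,b_{yy}(\cdot,\bar y)\quad\text{on }\Sigma .$$

The next lemma turns a variation that respects the frozen bound $B$ into a feasible control.

**Lemma 3 (Feasible variations)** *There are $\varepsilon_0,C>0$ with the following property. Let $v\in U$ satisfy $u_a\le v\le B$. Put $e=v-\bar u$ and $\hat e(t)=\|e(t)\|_{L^\infty(\Gamma)}$, and assume $A\hat e\le\varepsilon_0$. Then there is a feasible control $u$ such that, with $z=y_u-\bar y$,*

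$$u=v+\rho\,\frac{v^+}B\,\Pi z,\tag{3.5}$$

$$\|z(t)\|_{C(\bar\Omega)}\le C(A\hat e)(t),\qquad\|z(t)-(K_\Gamma*e)(t)\|_{C(\bar\Omega)}\le C\int_0^t\hat e\,ds.\tag{3.6}$$

*Furthermore,*

$$\begin{aligned}J(u)-J(\bar u)={}&\int_\Sigma\big[pe+\kappa(|v|-|\bar u|)\big]\,d\sigma dt+\rho\int_\Sigma\frac{v^+-\bar u^+}B(p+\kappa)\,z\,d\sigma dt\\&+\frac12\int_\Sigma\Lambda z^2\,d\sigma dt+R,\end{aligned}\tag{3.7}$$

*where $|R|\le C\big(\|z\|^2_{L^2(Q)}+\|z(T)\|^2_{L^2(\Omega)}+\|z\|^3_{L^3(\Sigma)}\big)$.*

**Proof** Inserting (3.5) in (2.4) leads to the equation

$$z=K_\Gamma*\Big(e+\rho\frac{v^+}B\Pi z-b(\cdot,\bar y+z)+b(\cdot,\bar y)\Big)-K_\Omega*\big(d(\cdot,\bar y+z)-d(\cdot,\bar y)\big).$$

Truncate $z$ at $\pm1$ in the arguments of $b$ and $d$. The equation is then globally Lipschitz, and successive approximation gives a unique solution $z\in C(\bar Q)$.

The function $\hat z(t)=\|z(t)\|_{C(\bar\Omega)}$ satisfies $\hat z\le CA\hat e+CA\hat z$. Iteration yields $\hat z\le\sum_{n\ge1}C^nA^n\hat e\le C'A\hat e$. The norm of $z-K_\Gamma*e$ is at most $CA\hat z\le CA^2\hat e$. This proves (3.6).

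For small $\varepsilon_0$, the truncation is inactive and $u_d+\rho\Pi(\bar y+z)\ge0$. Define $u$ by (3.5), so that $y_u=\bar y+z$. Then $u=v$ where $v\le0$, and $u=(v/B)(u_d+\rho\Pi y_u)$ where $v>0$. Hence $u$ is feasible, and

$$|u|=|v|+\rho\frac{v^+}B\Pi z.\tag{3.8}$$

Now test (3.3) with $z$, test the equation for $z$ with $\psi$, and expand $b$ and $d$ by Taylor's formula. Up to a remainder of the size stated for $R$, the part of the three tracking terms that is linear in $z$ equals

$$\int_\Sigma\Big[\psi\Big(e+\rho\frac{v^+}B\Pi z-\frac12b_{yy}(\cdot,\bar y)z^2\Big)+\rho\mu z\Big]\,d\sigma dt .$$

Add the quadratic parts and use (3.8). Since $e$ and $v^+/B$ belong to $U$, the projection $\Pi$ can be moved onto $\psi$. The definition of $\mu$ then gives (3.7). □

We deduce the counterpart of the minimum principle of Casas and Tröltzsch (2019), Theorem 4.4. It serves only as a tool here.

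**Theorem 3.1 (Minimum principle)** *For a.a. $(x,t)\in\Sigma$, the value $\bar u(x,t)$ minimizes $p(x,t)v+\kappa|v|$ over $v\in[u_a,B(x,t)]$. In particular,*

$$\bar u=B\ \text{ if }p<-\kappa,\qquad\bar u\ge0\ \text{ if }p<\kappa,\qquad\bar u\le0\ \text{ if }p>-\kappa,\qquad\bar u=u_a\ \text{ if }p>\kappa,\tag{3.9}$$

*and $\mu=(p+\kappa)^-$.*

**Proof** Let $v\in U$ with $u_a\le v\le B$, and apply Lemma 3 to $\bar u+\varepsilon(v-\bar u)$. All terms on the right of (3.7) except the first are $O(\varepsilon^2)$. Local optimality and the convexity of $|\cdot|$ give

$$\int_\Sigma\big[p(v-\bar u)+\kappa(|v|-|\bar u|)\big]\,d\sigma dt\ge0 .$$

A pointwise minimizer can be selected in $U$, which proves the first claim and (3.9). The formula for $\mu$ follows from (3.9). □

## 4. Structure of optimal controls

In this section we consider zone controls. We write $p_i$, $B_i$, $\mu_i$ for the values of $p$, $B$, $\mu$ on $\Gamma_i$, and we define

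$$\lambda_i(t)=\langle\Lambda(\cdot,t)\rangle_i=\nu_\Sigma-\frac1{\sigma(\Gamma_i)}\int_{\Gamma_i}\psi\,b_{yy}(x,t,\bar y)\,d\sigma.\tag{4.1}$$

These functions are continuous on $[0,T]$. We call $p_i$ the $i$-th *switching function*.

### 4.1. Expansion of the switching function

**Theorem 4.1** *Let $I\subset(0,T)$ be an open interval. Then*

$$p_i-\lambda_i(t_0)\,A^*A\bar u_i\in\mathcal T^{1+\alpha}(\mathbb R)\ \text{ on }I,\qquad\lambda_i,B_i\in\mathcal T^{\alpha}(\mathbb R)\ \text{ on }I,$$

*in each of the following cases:*

*(a) $0<\alpha<1/2$;*

*(b) $\alpha=2/3$, provided that $\bar u_j\in C^{1/4}_{\rm loc}(I)$ for all $j$.*

**Proof** Put $s=0$ in case (a) and $s=1/4$ in case (b), so that $\bar u_j\in\mathcal T^s$ for all $j$. Let $r=\alpha+\frac12$ and $q=r-s$. Then

$$\alpha<s+\tfrac12<1,\qquad 0<q<1,\qquad r\ne1,\qquad r<2s+1 .$$

Lemma 2 is used repeatedly below.

*a) The state.* The terms convolved in (2.4) are bounded, so $\bar y\in\mathcal T^{1/2}(C(\bar\Omega))$. Consequently $b(\cdot,\bar y)$ and $d(\cdot,\bar y)$ belong to $\mathcal T^s$, and (2.4) gives $\bar y\in\mathcal T^{s+1/2}$. The nonlinear terms then belong to $\mathcal T^\alpha$, whence

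$$\bar y-K_\Gamma*\bar u\in\mathcal T^r(C(\bar\Omega)).$$

On $\Gamma_i$ we have $K_\Gamma*\bar u=A\bar u_i+\sum_jk_j*\bar u_j$. By Lemma 1, the kernels $k_j$ have order $q$. Therefore

$$\bar y_{|\Gamma_i}-A\bar u_i\in\mathcal T^r(L^1(\Gamma_i)).\tag{4.2}$$

*b) The adjoint state.* Since $\mu=(\Pi\psi+\kappa)^-$, the functions $f$ and $g$ depend Lipschitz continuously on $(t,\bar y,\psi)$ in the supremum norm. The same steps, applied to (3.4), give successively

$$\psi\in\mathcal T^{1/2},\qquad\psi\in\mathcal T^{s+1/2},\qquad f,g\in\mathcal T^{s+1/2},\qquad\psi\in\mathcal T^r .\tag{4.3}$$

In particular, $\lambda_i$ and $B_i$ belong to $\mathcal T^{s+1/2}\subset\mathcal T^\alpha$.

We claim that $\mu_i\in\mathcal T^r$. In case (a) this is clear, because $r<1$. In case (b) we have $p_i\in C^{1,r-1}_{\rm loc}(I)$. At every point of $I$ with $p_i=-\kappa$, the derivative $p_i'$ vanishes. Otherwise (3.9) would give $\bar u_i\ge\delta$ on one side of that point and $\bar u_i\le0$ on the other, contradicting the continuity of $\bar u_i$. It follows that $\mu_i'=-p_i'\,1_{\{p_i<-\kappa\}}$ belongs to $C^{r-1}_{\rm loc}(I)$, which proves the claim.

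*c) Linearization of $g$.* The function $g+\rho\mu$ is a $C^2$ function of $(t,\bar y,\psi)$, and its derivative with respect to $\bar y$ is $\Lambda$. In its first-order Taylor expansion at $t_0$, the remainder is $O(|t-t_0|^{2s+1})$. Together with part b), this shows

$$g-\Lambda(\cdot,t_0)\,\bar y\in\mathcal T^r(L^\infty(\Gamma_i)).$$

Averaging over $\Gamma_i$ and using (4.2), we obtain

$$\langle g\rangle_i-\lambda_i(t_0)A\bar u_i\in\mathcal T^r(\mathbb R).\tag{4.4}$$

*d) Conclusion.* By the symmetry of $K$, every $\phi\in L^\infty(\Gamma)$ satisfies

$$\langle K_\Gamma(t)\phi\rangle_i=(\pi t)^{-1/2}\langle\phi\rangle_i+\frac1{\sigma(\Gamma_i)}\int_\Gamma k_i(t)\,\phi\,d\sigma .$$

The kernels $K_\Omega$ and $k_i$ have order $q$, and $s+\frac12+q=1+\alpha$. Hence (3.4) and (4.3) imply $p_i-A^*\langle g\rangle_i\in\mathcal T^{1+\alpha}$. Applying $A^*$ to (4.4) completes the proof. □

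Case (a) needs no regularity of the controls. Its proof also shows that $\lambda_i,B_i\in\mathcal T^{1/2}$ on $(0,T)$.

### 4.2. Reduction to a scalar problem

Fix $t^*\in(0,T)$. If $|p_i(t^*)|\ne\kappa$, then by (3.9) the component $\bar u_i$ coincides near $t^*$ with $u_a$, $0$ or $B_i$. In particular, it is of class $C^{1/2}$ there.

Assume now that $|p_i(t^*)|=\kappa$, and put $w=p_i-p_i(t^*)$. Choose an open interval $I\ni t^*$ with $\bar I\subset(0,T)$. If $\kappa>0$, we also require $|w|<2\kappa$ on $I$. On this interval, $\bar u_i$ lies between two adjacent levels $u_*$ and $u_*+\omega(t)$, where

$$(u_*,\omega)=\begin{cases}(0,\ B_i)&\text{if }p_i(t^*)=-\kappa<0,\\(u_a,\ -u_a)&\text{if }p_i(t^*)=\kappa>0,\\(u_a,\ B_i-u_a)&\text{if }\kappa=0.\end{cases}$$

The gap $\omega$ is bounded away from zero. Define $\theta=(\bar u_i-u_*)/\omega$ on $I$ and $\theta=0$ on $\mathbb R\setminus I$. By (3.9), almost everywhere in $I$,

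$$0\le\theta\le1,\qquad\theta=1\ \text{ if }w<0,\qquad\theta=0\ \text{ if }w>0.\tag{4.5}$$

Finally, let $a=\lambda_i\,\omega$ and

$$V(t)=-\frac1\pi\int_{\mathbb R}\log|t-s|\;\theta(s)\,ds.\tag{4.6}$$

**Lemma 4** *Let $\alpha$ be as in Theorem 4.1. Then $a\in C^\alpha_{\rm loc}(I)$, and there is a locally bounded function $a_0$ on $I$ such that*

$$\big|w(t)-w(t_0)-a(t_0)(V(t)-V(t_0))-a_0(t_0)(t-t_0)\big|\le C|t-t_0|^{1+\alpha}\tag{4.7}$$

*holds uniformly for $t,t_0$ in compact subsets of $I$.*

**Proof** The regularity of $a$ follows from Theorem 4.1. On $I$ we have $\bar u_i-\omega(t_0)\theta=u_*+(\omega-\omega(t_0))\theta$, so this function belongs to $\mathcal T^\alpha$. Two applications of Lemma 2 give

$$A^*A\bar u_i-\omega(t_0)A^*A\theta\in\mathcal T^{1+\alpha}.$$

By (2.5), $A^*A\theta-V$ is bounded and smooth in $(0,T)$. Theorem 4.1 now yields $w-a(t_0)V\in\mathcal T^{1+\alpha}$, which implies (4.7). □

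### 4.3. Needle variations

**Lemma 5** *Let $\lambda_i(t^*)<0$. Then there are $c,\ell_0>0$ such that every interval $I'=[t_1,t_1+\ell]\subset[t^*-\ell_0,t^*+\ell_0]$ satisfies*

$$\max_{I'}|w|\ge c\,\ell\,|\log\ell|.\tag{4.8}$$

**Proof** We take $\ell_0$ small. The constants below do not depend on $I'$.

Let $v=\bar u$ outside $\Gamma_i\times I'$. On $\Gamma_i\times I'$, let $v$ be that one of the levels $u_*$ and $u_*+\omega$ which is farther from $\bar u_i$ in $L^1(I')$. Then $e=v-\bar u=e_i(t)\chi_i$, where $e_i$ is bounded, has one sign, and satisfies $\int_{I'}|e_i|\,dt\ge c\ell$.

For $t\ge t_1$, put $\tau=\ell+t-t_1$. We have $A|e_i|\le C\ell\tau^{-1/2}\le C\ell^{1/2}$. Hence Lemma 3 provides a feasible control $u$, which tends to $\bar u$ in $L^{p_0}(\Sigma)$ as $\ell\to0$. We estimate the terms of (3.7).

For values between the two levels, $p_iv+\kappa|v|=wv$. Moreover, either $p_i+\kappa=w$ or $v^+=\bar u^+$. The first two integrals in (3.7) are therefore bounded by $C\ell\max_{I'}|w|$.

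The function $z$ vanishes for $t\le t_1$. For $t\ge t_1$, we use (3.6), the identity $\int_\Omega K\,dx=1$, and Lemma 1 with $q=3/4$. They give

$$\|z(t)\|_{C(\bar\Omega)}\le C\ell\tau^{-1/2},\qquad\|z(t)\|_{L^1(\Omega)}\le C\ell,\qquad\|z(t)-(Ae_i)(t)\chi_i\|_{L^1(\Gamma)}\le C\ell\tau^{-1/4}.$$

The first two bounds imply $|R|\le C\ell^2$. The first and third, together with $|\lambda_i(t)-\lambda_i(t_1)|\le C\tau^{1/2}$, imply

$$\Big|\int_\Sigma\Lambda z^2\,d\sigma dt-\sigma(\Gamma_i)\lambda_i(t_1)\int_{t_1}^T(Ae_i)^2\,dt\Big|\le C\ell^2\int_{t_1}^T(\tau^{-3/4}+\tau^{-1/2})\,dt\le C\ell^2 .$$

Since $e_i$ has one sign, $|Ae_i(t)|\ge c\ell(t-t_1)^{-1/2}$ for $t\ge t_1+\ell$. Thus $\int_{t_1}^T(Ae_i)^2dt\ge c\ell^2|\log\ell|$. As $\lambda_i(t_1)\le\lambda_i(t^*)/2<0$, we arrive at

$$0\le J(u)-J(\bar u)\le C\ell\max_{I'}|w|+C\ell^2-c\,\ell^2|\log\ell| .$$

For small $\ell_0$, this proves (4.8). □

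### 4.4. Continuity or switching

We can now prove the main result. Parts (i) and (ii) use Theorem 6.1, which is proved in the Appendix independently of the control problem. Continuity statements refer to a suitable representative of $\bar u_i$.

**Theorem 4.2 (Continuity or switching)** *Let Assumptions 1–3 be satisfied, and let $\bar u$ be a locally optimal zone control for* (3.1)–(3.2). *Let $t^*\in(0,T)$ and $i\in\{1,\dots,m\}$ satisfy $|p_i(t^*)|=\kappa$.*

*(i) If $\lambda_i(t^*)>0$, then $\bar u_i\in C^\beta$ and $p_i\in C^{1,\beta}$ in a neighborhood of $t^*$, for every $\beta\in(0,1/2)$. Moreover, $p_i'(t^*)=0$.*

*(ii) If $\lambda_j(t^*)>0$ for every $j$ with $|p_j(t^*)|=\kappa$, then (i) also holds for $\beta=1/2$.*

*(iii) If $\lambda_i(t^*)<0$, then $t^*$ is an isolated zero of $p_i-p_i(t^*)$, and this function changes sign at $t^*$. Hence, near $t^*$, the component $\bar u_i$ equals $u_*$ on one side of $t^*$ and $u_*+\omega$ on the other.*

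**Proof** (i) Shrink $I$ so that $a>0$ on $I$. By (4.5) and Lemma 4, Theorem 6.1 applies with every $\alpha<1/2$. It gives the regularity of $p_i$ and of $\bar u_i=u_*+\omega\theta$. If $p_i'(t^*)$ were nonzero, then $\theta$ would jump at $t^*$ by (4.5).

(ii) By (i) and the first paragraph of Section 4.2, all components of $\bar u$ are of class $C^{1/4}$ near $t^*$. On a smaller interval, Lemma 4 therefore holds with $\alpha=2/3$. Theorem 6.1 then applies with $\beta=1/2$.

(iii) The function $s\mapsto\log|1-s^{-2}|$ is integrable on $\mathbb R$. Hence

$$|V(t+h)+V(t-h)-2V(t)|=\frac1\pi\Big|\int_{\mathbb R}\log\Big|1-\frac{h^2}{s^2}\Big|\,\theta(t-s)\,ds\Big|\le Ch .$$

By (4.7), for $t$ near $t^*$ and small $h>0$,

$$|w(t+h)+w(t-h)-2w(t)|\le Ch.\tag{4.9}$$

Suppose that $w$ vanishes at both ends of a short interval $I'$ of length $\ell$ near $t^*$. Let $t$ maximize $|w|$ on $I'$, and let $h$ be its distance to the nearer end. Then (4.9) gives $2|w(t)|\le|w(t)|+C\ell$. For small $\ell$, this contradicts (4.8). Thus $t^*$ is an isolated zero.

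If $w$ had the same sign on both sides of $t^*$, then (4.9) at $t=t^*$ would give $|w(t^*\pm h)|\le Ch$. This again contradicts (4.8). The last assertion follows from (4.5). □

**Remark 1** *Suppose that, on a compact subinterval of $(0,T)$, the function $\lambda_i$ does not vanish at any point where $|p_i|=\kappa$. The points described in (iii) then form a compact discrete set. Hence $\bar u_i$ is piecewise Hölder continuous on that subinterval, with finitely many jumps.*

**Remark 2** *In case (i), $\big||p_i(t)|-\kappa\big|\le C|t-t^*|^{1+\beta}$ near $t^*$. The frequently used hypothesis $\operatorname{meas}\{t:||p_i(t)|-\kappa|\le\varepsilon\}\le C\varepsilon$ is therefore violated as soon as $|p_i|$ reaches $\kappa$ at an interior time with $\lambda_i>0$.*

### 4.5. Consequences and examples

In the next three results, the sign of $\lambda_i$ is known without computing the adjoint state.

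**Corollary 1 (One space dimension)** *Let $N=1$, $\Gamma_i=\{x_i\}$, $\nu_\Sigma=0$ and $\kappa>0$. Suppose that $b_{yy}(x_i,t,\bar y(x_i,t))>0$ on an open interval $I\subset(0,T)$. Then $\bar u_i^+\in C^\beta_{\rm loc}(I)$ for all $\beta<1/2$. On $I$, the function $\bar u_i^-$ takes only the values $0$ and $|u_a|$ and has locally finitely many jumps.*

**Proof** Here $\lambda_i=-p_i\,b_{yy}$. This is positive where $p_i=-\kappa$ and negative where $p_i=\kappa$. Apply (3.9) and Theorem 4.2. □

**Corollary 2 (Boundary observation)** *If $b$ is affine in $y$ and $\nu_\Sigma>0$, then all components of $\bar u$ belong to $C^{1/2}_{\rm loc}(0,T)$, for every $N$ and every $\kappa\ge0$.*

**Proof** We have $\lambda_j=\nu_\Sigma>0$ for all $j$, so Theorem 4.2 (ii) applies. □

We return to the example of the introduction. Its data are

$$d=0,\quad b=y^3,\quad y_0=0,\quad\nu_Q=\rho=1,\quad\nu_\Sigma=\nu_T=0.\tag{4.10}$$

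Let $\hat y$ be the positive root of $\hat y^3=u_d+\hat y$. We assume that

$$u_d>|u_a|^{1/3},\qquad y_Q\text{ is a constant larger than }\hat y,\qquad0<\kappa<y_QT.\tag{4.11}$$

**Corollary 3 (Failure of the bang-off-bang principle)** *Assume* (4.10)–(4.11). *For every domain and every system of zones as in Assumption 1, an optimal zone control exists. Every local solution $\bar u$ has a component with $0<\bar u_i<B_i$ on a nonempty open set of times.*

**Proof** Let $u$ be feasible. The comparison principle gives $y_u\ge-|u_a|^{1/3}$, so Assumption 3 holds.

We also have $y_u\le\hat y$. Indeed, suppose that $M=\max y_u>\hat y$. Then $u\le u_d+M<M^3$, and comparison with the constant $(u_d+M)^{1/3}$ gives $y_u<M$, a contradiction. Thus the feasible set is bounded, and it contains $0$. An optimal control exists by the direct method, exactly as in Casas and Tröltzsch (2019), Theorem 3.1.

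Let $\bar u$ be a local solution. If $\bar u=0$, then $\psi=-y_Q(T-t)$, which is smaller than $-\kappa$ near $t=0$. This contradicts (3.9). Hence

$$t_s:=\sup\{t\in[0,T]:\bar u=0\text{ a.e. in }\Gamma\times(0,t)\}<T .$$

The function $-\psi$ solves a backward Robin problem with bounded coefficient. Its source $y_Q-\bar y$ is positive, and its boundary source $\mu$ is nonnegative. By the strong maximum principle, $\psi<0$ on $\bar\Omega\times[0,T)$. Then (3.9) gives $\bar u\ge0$, and the same principle gives $\bar y>0$ on $\bar\Omega\times(t_s,T]$. Consequently,

$$\Lambda=-6\psi\bar y>0\quad\text{on }\Gamma\times(t_s,T).\tag{4.12}$$

By Theorem 4.2, each function $\bar u_i/B_i$ is continuous on $(t_s,T)$. It vanishes near $T$, because $\psi(T)=0$ and $\kappa>0$. For at least one $i$ it is not identically zero. That function takes values in $(0,1)$ on a nonempty open set. □

**Example (The exponent $1/2$ is optimal).** Let $\Omega=(0,1)$, $\Gamma_1=\{0\}$, $m=1$, $T=4$, $b=d=0$ and $y_0=0$. Take $\rho=\nu_Q=\nu_T=0$, $\nu_\Sigma=\kappa=1$, $u_a=-1$ and $u_d=2$. We construct a $C^\infty$ target $y_\Sigma$ for which

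$$\bar u(t)=\sqrt{(1-(t-2)^2)^+}$$

is optimal.

Let $V$ be given by (4.6) with $\bar u$ in place of $\theta$, and put $W=V-V(2)+(t-2)^2/2$. The classical formula for the Hilbert transform of the semicircle gives

$$W'(t)=\operatorname{sign}(t-2)\sqrt{((t-2)^2-1)^+}.$$

Thus $W$ vanishes on $[1,3]$ and is positive elsewhere. Choose $\zeta\in C_c^\infty(0,4)$ with $0\le\zeta\le1$, $\zeta=1$ near $[1,3]$, and $W<1$ on its support. Then $p=\zeta\,(W-1)$ equals $-1$ on $[1,3]$ and satisfies $|p|<1$ elsewhere.

Set $g_0=-A^*p'$, so that $A^*g_0=p$, and define

$$\psi(x,t)=\int_t^T\frac{e^{-x^2/(4(s-t))}}{\sqrt{\pi(s-t)}}\,g_0(s)\,ds,\qquad y_\Sigma=y_{\bar u}-\partial_n\psi .$$

Then $\psi$ is the adjoint state of $\bar u$, and $\psi(0,\cdot)=p$. The minimum principle holds, and the problem is convex. Hence $\bar u$ is optimal.

It remains to check that $y_\Sigma$ is smooth. By the method of images, $y_\Sigma(1,\cdot)$ and $y_{\bar u}(0,\cdot)-A\bar u$ are smooth on $[0,T]$. By (2.5), the function $A^*(A\bar u-g_0)=A^*A\bar u-p$ is smooth in $(0,T)$. Applying $-\frac d{dt}A^*$ shows that $A\bar u-g_0$ is smooth there as well. Near $0$ and $T$, both $A\bar u$ and $g_0$ are smooth, since $\bar u$ and $p$ have compact support.

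## 5. Controls depending on space and time

Now let $\Pi$ be the identity, as in Casas and Tröltzsch (2019). For $N\ge2$ we do not prove continuity of the control. The next theorem shows that a positive $\Lambda$ still prevents simultaneous switching on a part of the boundary of positive measure.

**Theorem 5.1 (No jumps in time)** *Let Assumptions 1–3 hold, and let $\bar u$ be a locally optimal space-dependent control. Suppose that $\Lambda>0$ on $\Gamma\times I$ for an open interval $I\subset(0,T)$. Then $\bar y_{|\Sigma}\in H^1_{\rm loc}(I;L^2(\Gamma))$, and*

$$t\mapsto\int_\Gamma\eta\,\bar u(\cdot,t)\,d\sigma\quad\text{belongs to }H^{1/2}_{\rm loc}(I)\quad\text{for every }\eta\in C^2(\bar\Omega).$$

*In particular, if $\bar u(\cdot,t)$ has both one-sided weak limits in $L^2(\Gamma)$ at some $t^*\in I$, then they coincide.*

**Proof** *a) Resolvent estimates.* Let $\tau\in\mathbb R$ and $L=1+|\tau|$. Let $Y\in H^1(\Omega)$ solve $(1+\mathrm i\tau-\Delta)Y=F$, $\partial_nY=G$. With $L^2$-norms over the indicated sets, we have

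$$L^{3/4}\|Y\|_\Omega+L^{1/2}\|Y\|_\Gamma\le C\big(L^{-1/4}\|F\|_\Omega+\|G\|_\Gamma\big),\tag{5.1}$$

$$\|Y\|_\Omega\le C\big(L^{-1}\|F\|_\Omega+L^{-1/4}\|Y\|_\Gamma\big),\tag{5.2}$$

$$\Big|\int_\Gamma\eta\,G\,d\sigma\Big|\le C_\eta\big(\|F\|_\Omega+L^{1/2}\|Y\|_\Gamma\big).\tag{5.3}$$

For (5.1), test with the complex conjugate $\overline Y$ and use $\|Y\|_\Gamma^2\le C\|Y\|_\Omega\|Y\|_{H^1(\Omega)}$.

For (5.2), test with the solution $X\in H^2(\Omega)\cap H_0^1(\Omega)$ of $(1+\mathrm i\tau-\Delta)X=\overline Y$. The energy estimate, $H^2$-regularity and the same trace inequality give $L\|X\|_\Omega+L^{1/4}\|\partial_nX\|_\Gamma\le C\|Y\|_\Omega$.

For (5.3), test with $X=\eta\,\zeta_0(L^{1/2}\operatorname{dist}(\cdot,\Gamma))$, where $\zeta_0$ is a cut-off function with small support that equals one near zero. Then $\|(1+\mathrm i\tau-\Delta)X\|_\Omega\le CL^{3/4}$ and $\|\partial_nX\|_\Gamma\le C$. Now use (5.2).

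*b) Preliminary regularity.* Multiply $\bar y$ and $\psi$ by cut-off functions in time, and take Fourier transforms in $t$. By (5.1), both functions belong to $H^{3/4}_{\rm loc}(I;L^2(\Omega))$, with traces in $H^{1/2}_{\rm loc}(I;L^2(\Gamma))$. Being Lipschitz functions of $(t,\bar y,\psi)$, the right-hand sides $f$ and $g$ have the same regularity, respectively. A second use of (5.1) gives

$$\psi\in H^1_{\rm loc}(I;L^2(\Omega)),\qquad\psi_{|\Sigma}\in H^1_{\rm loc}(I;L^2(\Gamma)).\tag{5.4}$$

*c) Difference quotients.* Fix $\zeta\in C_c^\infty(I)$, and let $D$ be the difference quotient in time with a small step $h$. Put $z=D\bar y$ and $\phi=D\psi$. All constants are independent of $h$. By (5.4), $\phi$ and its trace are bounded in $L^2$ over the support of $\zeta$.

The function $(1+\partial_t-\Delta)(\zeta z)$ is bounded in $H^{-1}(\mathbb R;L^2(\Omega))$, and the trace of $\zeta z$ is bounded in $H^{-1}(\mathbb R;L^2(\Gamma))$. From (5.2) and the inequality $L^{-1/4}\le\varepsilon+C_\varepsilon L^{-1}$, we get

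$$\|\zeta z\|_{L^2(Q)}\le\varepsilon\|\zeta z\|_{L^2(\Sigma)}+C_\varepsilon\qquad\forall\varepsilon>0.\tag{5.5}$$

If $\psi(x,t_2)>\psi(x,t_1)$, then (3.9) implies $\bar u(x,t_2)-\bar u(x,t_1)\le|B(x,t_2)-B(x,t_1)|$. Hence

$$\phi\,D\bar u\le\rho|z||\phi|\quad\text{a.e. on }\Gamma\times\operatorname{supp}\zeta.$$

The continuity of $\bar y$ and $\psi$ and the positivity of $\Lambda$ give, on the same set and for small $h$,

$$z\,Dg\ge cz^2-C|z|(1+|\phi|).$$

Furthermore, $|Df|\le C(1+|z|+|\phi|)$. The quotients $Db$ and $Dd$ of $b(\cdot,\bar y)$ and $d(\cdot,\bar y)$ are bounded by $C(1+|z|)$.

Green's formula for $\zeta^2z$ and $\phi$ reads

$$\int_\Sigma\zeta^2z\,Dg+\int_Q\zeta^2z\,Df=\int_\Sigma\zeta^2\phi\,(D\bar u-Db)+\int_Q\phi\,(2\zeta\zeta'z-\zeta^2Dd).$$

Inserting the bounds above, we find

$$\|\zeta z\|^2_{L^2(\Sigma)}\le C\big(1+\|\zeta z\|_{L^2(\Sigma)}+\|\zeta z\|^2_{L^2(Q)}\big).$$

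By (5.5), $\|\zeta z\|_{L^2(\Sigma)}$ stays bounded as $h\to0$. Thus $\bar y_{|\Sigma}\in H^1_{\rm loc}(I;L^2(\Gamma))$.

*d) The control.* Apply (5.3), multiplied by $L^{1/2}$, to the Fourier transform of $\zeta\bar y$. By b) and c), the right-hand side is square integrable in $\tau$. Hence $\int_\Gamma\eta\,(\bar u-b(\cdot,\bar y))\,d\sigma$ belongs to $H^{1/2}_{\rm loc}(I)$, and so does $\int_\Gamma\eta\,\bar u\,d\sigma$. A function in $H^{1/2}$ cannot have two different one-sided limits at a point. Since $\eta$ is arbitrary, the last claim follows. □

**Corollary 4** *Assume* (4.10)–(4.11) *and consider space-dependent controls. Then there is exactly one local solution $\bar u$. Theorem 5.1 applies to it on $(t_s,T)$, with $t_s$ defined as in the proof of Corollary 3. If $\Omega$ is a ball, then $0<\bar u<u_d+\bar y$ on $\Gamma\times I'$ for some nonempty open interval $I'$.*

**Proof** The proof of Corollary 3, up to and including (4.12), is valid for these controls as well. In particular, an optimal control exists, and every local solution is nonnegative.

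Since $y^3$ is convex for $y\ge0$, the comparison principle shows that $u\mapsto y_u$ is pointwise concave on nonnegative controls. The nonnegative feasible controls therefore form a convex set. The function $(y-y_Q)^2$ is decreasing and strictly convex for $y\le\hat y$, and $u\mapsto y_u$ is injective. Hence $J$ is strictly convex on this set, and the local solution is unique.

In a ball, uniqueness makes $\bar u$ invariant under orthogonal transformations, so $\bar u$ does not depend on $x$. All controls that do not depend on $x$ have radial states. Thus $\bar u$ also solves the problem with the single zone $\Gamma_1=\Gamma$, and Corollary 3 applies. □

## 6. Appendix

We prove the regularity theorem for the scalar problem of Section 4.2. The Hilbert transform is

$$\mathcal H\theta(t)=\frac1\pi\,{\rm p.v.}\!\int_{\mathbb R}\frac{\theta(s)}{t-s}\,ds,$$

so that $V'=-\mathcal H\theta$ for the potential (4.6).

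**Theorem 6.1** *Let $I$ be a bounded open interval and $0<\alpha<1$. Let $\theta$ be measurable and vanish outside $I$, and let $w\in C(I)$. Let $a\in C^\alpha_{\rm loc}(I)$ be positive, and let $a_0$ be locally bounded. If* (4.5) *and* (4.7) *hold, then $\theta\in C^\beta_{\rm loc}(I)$ and $w\in C^{1,\beta}_{\rm loc}(I)$ for every $\beta\in(0,\alpha)$ with $\beta\le1/2$.*

**Proof** All estimates are uniform on compact subsets of $I$.

*a) The truncated Hilbert transforms are bounded.* For $r>0$, put

$$H_r(t)=\frac1\pi\int_r^\infty\frac{\theta(t-s)-\theta(t+s)}s\,ds .$$

The function $\log\frac{|s+1|}{|s-1|}-\frac2s1_{\{|s|>1\}}$ is integrable on $\mathbb R$. By scaling, $V(t+r)-V(t-r)=-2rH_r(t)+O(r)$. From (4.7) we obtain, for $0<r\le r_0$,

$$w(t+r)-w(t-r)=-2a(t)\,r\,H_r(t)+O(r).$$

Since $a$ is positive, there is $M>0$ such that $H_r(t)>M$ implies $w(t+r)<w(t-r)$. We enlarge $M$ so that also $|H_{r_0}|\le M$.

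Fix $t$. If $H_r(t)>M$, then $w(t+r)<0$ or $w(t-r)>0$. By (4.5), for almost all such $r$ we have $\theta(t+r)=1$ or $\theta(t-r)=0$. In either case,

$$\partial_rH_r(t)=\frac{\theta(t+r)-\theta(t-r)}{\pi r}\ge0 .$$

The locally Lipschitz function $r\mapsto(H_r(t)-M)^+$ is thus nondecreasing on $(0,r_0]$, and it vanishes at $r_0$. Therefore $H_r(t)\le M$. The lower bound is proved in the same way, so

$$|H_r(t)|\le M,\qquad0<r\le r_0.\tag{6.1}$$

In particular, $V$ and $w$ are locally Lipschitz in $I$.

*b) A complementarity relation.* Add the expression inside the modulus in (4.7) to the same expression with $t$ and $t_0$ exchanged. This gives

$$\big|(a(t)-a(t_0))(V(t)-V(t_0))+(a_0(t)-a_0(t_0))(t-t_0)\big|\le C|t-t_0|^{1+\alpha}.$$

As $V$ is locally Lipschitz, we conclude that $a_0\in C^\alpha_{\rm loc}(I)$. Put $\gamma=a_0/a\in C^\alpha_{\rm loc}(I)$. At the points where $V$ is differentiable, (4.7) yields $w'=aV'+a_0$. Hence

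$$w'=-a\,(\mathcal H\theta-\gamma)\quad\text{a.e. in }I.\tag{6.2}$$

We have $w'=0$ almost everywhere on $\{w=0\}$. By (4.5), it follows that

$$\mathcal H\theta=\gamma\quad\text{a.e. on }\{0<\theta<1\}.\tag{6.3}$$

*c) Reflection.* Let $\mathcal D\subset\mathbb C$ be a small disc centered at a point of $I$. For $z=t+\mathrm i\tau$ with $\tau>0$, define the holomorphic function

$$F(z)=\frac{\mathrm i}\pi\int_{\mathbb R}\frac{\theta(s)}{z-s}\,ds .$$

Its real part is the Poisson integral of $\theta$. Its imaginary part is the conjugate Poisson integral, which differs from $H_\tau(t)$ by a bounded function. By (6.1), $F$ is bounded in the upper half of $\mathcal D$. As $\tau\downarrow0$, it converges to $\theta+\mathrm i\mathcal H\theta$ for almost every $t$.

Extend $\gamma$ to the upper half of $\mathcal D$ by mollifying it at scale $\tau$. The extension is real and satisfies $|\nabla\gamma|\le C\tau^{\alpha-1}$. Set

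$$\Phi=\cos\big(\pi(F-\mathrm i\gamma)\big).$$

This function is bounded, and its boundary values are

$$\cos(\pi\theta)\cosh\big(\pi(\mathcal H\theta-\gamma)\big)-\mathrm i\,\sin(\pi\theta)\sinh\big(\pi(\mathcal H\theta-\gamma)\big).$$

By (6.3), they are real. If $\mathbb P_{[-1,1]}$ denotes the projection onto $[-1,1]$, the same relation gives

$$\cos(\pi\theta(t))=\mathbb P_{[-1,1]}(\Phi(t))\quad\text{for a.a. real }t\in\mathcal D.\tag{6.4}$$

Extend $\Phi$ to the lower half of $\mathcal D$ by $\Phi(\bar z)=\overline{\Phi(z)}$, and put $S=|1-\Phi^2|^{1/2}$. In the upper half we have $\bar\partial\Phi=\mathrm i\pi\sin(\pi(F-\mathrm i\gamma))\,\bar\partial\gamma$. Therefore, off the real axis,

$$|\bar\partial\Phi(z)|\le C\,S(z)\,|\operatorname{Im}z|^{\alpha-1}.\tag{6.5}$$

The function $\Phi$ is bounded, and its limits from above and below agree almost everywhere. Integration by parts over $\{|\operatorname{Im}z|>\varepsilon\}$ and dominated convergence show that the distribution $\bar\partial\Phi$ has no part on the real axis. By Weyl's lemma,

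$$\Phi(z)=\Phi_0(z)+\frac1\pi\int_{\mathcal D}\frac{\bar\partial\Phi(\xi)}{z-\xi}\,d^2\xi,\tag{6.6}$$

where $\Phi_0$ is holomorphic in $\mathcal D$ and $d^2\xi$ is the area measure. Such a formula also holds on every smaller disc.

*d) An integral estimate.* Let $t\in\mathcal D$ be real, $z\in\mathcal D$ and $r=|z-t|$. If $\beta\ge0$ and $\alpha+\beta\ne1$, then

$$\int_{\mathcal D}\Big|\frac1{z-\xi}-\frac1{t-\xi}\Big|\,|\xi-t|^\beta\,|\operatorname{Im}\xi|^{\alpha-1}\,d^2\xi\le C\,r^{\min\{\alpha+\beta,1\}}.\tag{6.7}$$

On the set $|\xi-t|\le2r$, estimate the two fractions separately and rescale by $r$. Integration in the real direction leaves a logarithmic singularity. Its integral against $|\operatorname{Im}\xi|^{\alpha-1}$ is bounded uniformly in the position of the singularity. This part is thus at most $Cr^{\alpha+\beta}$.

On the remaining set, the difference of the fractions is at most $2r|\xi-t|^{-2}$. Polar coordinates about $t$ then give (6.7).

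Taking $\beta=0$, we see that (6.6) defines $\Phi$ as a continuous function on the real axis, and that it agrees with the vertical limits. From now on, $\theta$ denotes the continuous representative given by (6.4).

*e) Improvement of the exponent.* Suppose that, for some $\beta\in[0,\alpha)$, the inequality

$$S(z)\le C\big(S(t)+|z-t|^\beta\big)\tag{6.8}$$

holds for all $z$ and all real $t$ in a disc concentric with $\mathcal D$. This is true for $\beta=0$. Decreasing $\beta$ slightly if necessary, assume $\alpha+\beta\ne1$. Put $\beta'=\frac12\min\{\alpha+\beta,1\}$, and note that $\beta'<\alpha$.

By (6.5)–(6.8), in a smaller disc we have

$$|\Phi(z)-\Phi(t)|\le C\big(S(t)\,r^\alpha+r^{2\beta'}\big)\le C\,r^{\beta'}\big(S(t)+r^{\beta'}\big).\tag{6.9}$$

Since $S(z)^2\le S(t)^2+C|\Phi(z)-\Phi(t)|$, inequality (6.8) now holds with $\beta'$ in place of $\beta$.

We iterate this step. If $\alpha\le1/2$, the exponents converge to $\alpha$. If $\alpha>1/2$, they reach $1/2$ after finitely many steps. Hence, in a sufficiently small disc, (6.9) holds with $\beta'$ replaced by any exponent $\beta$ admitted in the theorem.

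*f) Conclusion.* The concavity of the sine on $[0,\pi]$ implies

$$|\cos x'-\cos x|\ge c\,|x'-x|\,(\sin x+|x'-x|),\qquad x,x'\in[0,\pi].$$

Let $t,t'$ be real points of the disc. Put $r=|t'-t|$ and $\vartheta=|\theta(t')-\theta(t)|$. If $|\Phi(t)|\le1$, then $S(t)=\sin(\pi\theta(t))$. In this case, (6.4) and (6.9) give

$$\vartheta\,(S(t)+\vartheta)\le C\,r^\beta\,(S(t)+r^\beta),$$

and hence $\vartheta\le Cr^\beta$.

If $|\Phi(t)|>1$, move $t$ towards $t'$ until $|\Phi|=1$ for the first time. This does not change $\theta(t)$ and does not increase $r$. If there is no such point, then $\vartheta=0$.

We have shown that $\theta\in C^\beta_{\rm loc}(I)$. By Privalov's theorem, $\mathcal H\theta\in C^\beta_{\rm loc}(I)$ as well. Finally, (6.2) gives $w\in C^{1,\beta}_{\rm loc}(I)$. □
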